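\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amssymb,amsmath,amsthm,booktabs,enumitem}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\B}{\mathcal{B}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\SDU}{S^{\mathrm{du}}}

\title{Worst-Case Welfare of Revenue Adequate Electricity Prices that are Both Uncertainty Uniform and Locationally Uniform}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An electricity price is uncertainty uniform if it does not depend on the realized output of variable renewable energy sources (VRES), and locationally uniform if it is the same for all participants at a bus. The chance-constrained prices of Shi, Lamadrid and Zuluaga have the first property, and stochastic marginal prices have the second. In this article, we determine how much welfare can be lost by asking for both. We consider DC markets with linear bids and no redispatch frictions. Energy is settled at one fixed price per bus, no other payments are made, and every generator, every load and the market administrator must at least break even in expectation. Let $\theta$ bound the fraction of each VRES forecast that cannot be counted on. With normal errors, affine controls and chance constraints, the worst-case share of the optimal welfare that such prices retain is exactly $1-\theta$. With unrestricted recourse, it is exactly $1/(1+\theta)$ on radial networks with zero-cost VRES, and exactly $1-\theta$ over all networks. Finally, with unrestricted recourse and arbitrary VRES distributions, the worst-case share on $n$ buses with $k$ limited lines, where $1\le k\le n/3-1$, lies between $(\frac{k+1}{30n})^{k+1}$ and $(\frac{2(k+1)}{n})^{k+1}$. All our examples have zero-cost VRES, and independent outputs suffice for every bound.
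\end{abstract}

\section{Introduction}

Prices in an electricity market have to cover the costs of the generators (cost recovery) without leaving the market administrator in deficit (revenue adequacy). When supply is known, locational marginal prices do both, and they treat all participants at a bus alike \citep{schweppe,hogan}. When part of the supply comes from variable renewable energy sources (VRES), a market designer must also decide whether prices may depend on the weather.

In stochastic market-clearing models they do. Each scenario has its own real-time price at each bus, and the two financial properties hold in expectation or, in some designs, by scenario \citep[see, e.g.,][]{pritchard,morales,zavala,kazempour,zakeri}. Chance-constrained models \citep{bienstock} offer an alternative in which prices are known in advance. The designs of \citet{kuang}, \citet{dvorkin} and \citet{ratha} achieve this by paying for participation in the reserve as well as for energy. The design of \citet{shi} pays only for scheduled and delivered energy, at prices that ensure revenue adequacy and cost recovery in expectation. Its authors call these prices \emph{uncertainty uniform}. They also point out that, unlike stochastic prices, theirs are not \emph{locationally uniform}: a generator, a VRES and a load at the same bus may face different prices.

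This leads to the question studied here. Can the scheme of \citet{shi} be improved so that its prices are uniform in both senses? If the dispatch has to change for that purpose, how much welfare is lost? We call such prices \emph{doubly uniform}. We require that loads do not pay more than their value for energy, since otherwise any high enough flat price would do. For the same reason, losses arise only when some load values energy at less than some supplier's cost, as price-responsive demand often does.

Fixed prices with quantity rationing go back at least to \citet{dreze}. In electricity markets, \citet{joskow} and \citet{mier} study efficiency and investment when some prices are set before the state of the world is known. More recently, \citet{norambuenaA,norambuenaB} find the cheapest locationally uniform prices that eliminate make-whole payments. They take the dispatch and the demand as given, and they let the price change from one interval to the next. Worst-case guarantees for fixed prices are known in two-sided markets with random traders and no power flow constraints. For example, consider the logarithmic bounds of \citet{colini} for bilateral trade, and the guarantee of one half of \citet{cohen} for markets with inventory. In our setting, all bids are known and only the VRES output is random. We know of no earlier bound on the welfare of doubly uniform prices in a power network.

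\subsection{Contributions}

We find the worst-case share of the optimal welfare that doubly uniform prices retain, allowing the administrator to choose both the prices and the dispatch. Table~\ref{tab:results} summarizes the results, which are for DC markets with linear bids and no redispatch frictions. The parameter $\theta$ bounds the fraction of each VRES forecast that is not firm.

\begin{table}[!htb]
\caption{Worst-case share of the optimal welfare under doubly uniform prices.}
\label{tab:results}
\footnotesize\centering
\begin{tabular}{lllc}
\toprule
Dispatch model & Markets & Share & Theorem\\
\midrule
Chance-constrained, local controls & all & $1-\theta$ & \ref{thm:cc}\\
Chance-constrained, network-wide controls & all & $1-\theta$ & \ref{thm:cc}\\
Recourse & radial, zero-cost VRES & $1/(1+\theta)$ & \ref{thm:rec}\\
Recourse & all & $1-\theta$ & \ref{thm:rec}\\
Recourse, $\theta=1$ & $n$ buses, $k$ limited lines, & $\big(\Theta(k/n)\big)^{k+1}$ & \ref{thm:lines}\\
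 & $1\le k\le n/3-1$ & & \\
\bottomrule
\end{tabular}
\end{table}

The share $1-\theta$ is what one obtains by spilling all VRES output above the firm level. Thus, in the model of \citet{shi}, removing the participant-specific prices can forfeit the whole value of the uncertain supply. Better controls do not help in the worst case, unless the network is restricted. With recourse and zero-cost VRES, radial networks always retain at least half of the welfare. On a ring with a single limited line, however, the share can be of order $n^{-2}$, and each further limited line adds one to the exponent in general networks.

Three tools are borrowed. Sources in a transportation network are substitutes \citep{shapley,gale}, which we reprove by the lattice argument of \citet{topkis}. A feasible dispatch decomposes into elementary vectors \citep{rockafellar}, which here are multilateral trades in the spirit of \citet{wu}. Geometrically scaled distributions are a standard device in lower bounds for fixed prices \citep[see, e.g.,][]{colini}.

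Section~\ref{sec:prelim} gives the notation and the nominal model, and Section~\ref{sec:models} adds uncertainty. Section~\ref{sec:main} states and proves the results. Section~\ref{sec:case} presents a small market with exponential loss, and Section~\ref{sec:final} concludes. The assumptions are discussed in Appendix~\ref{sec:assumptions}.

\section{Preliminaries: Notation and Nominal Model}
\label{sec:prelim}

The network is connected, has a set $\B$ of $n$ buses, and obeys the DC power flow equations with positive susceptances. Exactly $k$ lines are \emph{limited}, with capacities $\overline C_\ell>0$, and the others are unlimited. Let $H\in\R^{k\times n}$ be the shift-factor matrix of the limited lines. The network is \emph{radial} if no limited line lies on a cycle. In particular, every tree is radial.

Table~\ref{tab:notation} describes the participants. There are finitely many, and all their parameters are non-negative. We write $\I_b$ and $\J_b$ for the generators and loads at bus $b$, and $b(i)$, $b(j)$ for their locations. A bus without VRES has $w_b=0$.

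\begin{table}[!htb]
\caption{Participants in the market.}
\label{tab:notation}
\footnotesize\centering
\begin{tabular}{llll}
\toprule
Participant & Quantity & Upper bound & Bid per unit\\
\midrule
Conventional generator $i\in\I$ & output $g_i$ & $\overline P_i$ & cost $C_i$\\
VRES at bus $b\in\B$ & delivered output $u_b$ & availability $w_b$ & cost $C^w_b$\\
Load $j\in\J$ & consumption $d_j$ & $L_j$ & value $V_j$\\
\bottomrule
\end{tabular}
\end{table}

A \emph{dispatch} $(g,u,d)$ has net injections $x_b=\sum_{i\in\I_b}g_i+u_b-\sum_{j\in\J_b}d_j$. The nominal market-clearing model is
\begin{subequations}\label{eq:nominal}
\begin{align}
U(w)=\max\quad & S=\sum_{j\in\J}V_jd_j-\sum_{i\in\I}C_ig_i-\sum_{b\in\B}C^w_bu_b\\
\text{s.t.}\quad & \sum_{b\in\B}x_b=0,\qquad -\overline C\le Hx\le\overline C,\label{eq:network}\\
& 0\le g\le\overline P,\qquad 0\le u\le w,\qquad 0\le d\le L.\label{eq:bounds}
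\end{align}
\end{subequations}
The welfare $S$ is measured relative to serving no load. Scaling a dispatch down keeps it feasible, so
\begin{equation}\label{eq:scale}
U(tw)\ge tU(w)\qquad\text{for } 0\le t\le1.
\end{equation}
Let $\Lambda(\pi)$ be the supremum of $-\pi^\top x$ subject to \eqref{eq:network}. Linear programming duality gives
\begin{equation}\label{eq:dual}
U(w)=\min_{\pi\in\R^{\B}}\Big\{\Lambda(\pi)+\sum_jL_j(V_j-\pi_{b(j)})^++\sum_i\overline P_i(\pi_{b(i)}-C_i)^++\sum_bw_b(\pi_b-C_b^w)^+\Big\}.
\end{equation}
A minimizer is a vector of \emph{marginal prices}. At these prices, an optimal dispatch gives each participant, and the administrator, exactly the corresponding term of \eqref{eq:dual}. All these terms are non-negative.

\section{Models of the Uncertain Market}
\label{sec:models}

The VRES availability is now a random vector $W$ with finite mean $W^f$, the forecast. A dispatch is a measurable function of $W$. We consider three models, which differ in the dispatches that are \emph{admissible}. Throughout, $0<\theta\le1$.

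\paragraph{Chance-constrained model with network-wide controls.}
The error $\Delta W=W-W^f$ is a normal vector with standard deviations $\sigma_b\ge0$. Every quantity is an affine function of $\Delta W$. The balance equation holds surely, and each inequality in \eqref{eq:network} and \eqref{eq:bounds}, with $w=W$, holds with probability at least $1-\epsilon$, where $0<\epsilon<1/2$. Let $z=\Phi^{-1}(1-\epsilon)>0$. For an affine function $X$ of $\Delta W$,
\begin{equation}\label{eq:safe}
\P(X\ge0)\ge1-\epsilon\quad\Longleftrightarrow\quad \E X\ge z\sd(X).
\end{equation}
The market has \emph{uncertainty level $\theta$} if $z\sigma_b\le\theta W^f_b$ for all $b$.

\paragraph{Chance-constrained model with local controls.}
This is the model of \citet[Section 3]{shi} without redispatch frictions (see Appendix~\ref{sec:assumptions}). It restricts the previous model to dispatches of the form
\[
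g_i=\bar g_i-\alpha_i\Delta W_b,\qquad u_b=\bar u_b+(1-\beta_b)\Delta W_b,\qquad d_j=\bar d_j+\gamma_j\Delta W_b\qquad(i\in\I_b,\ j\in\J_b),
\]
where $\alpha,\beta,\gamma\ge0$ and $\sum_{i\in\I_b}\alpha_i+\beta_b+\sum_{j\in\J_b}\gamma_j=1$. Each bus absorbs its own error, so net injections and flows are constant.

\paragraph{Recourse model.}
The vector $W\ge0$ has an arbitrary distribution. Any dispatch that satisfies \eqref{eq:network} and \eqref{eq:bounds} almost surely, with $w=W$, is admissible. The market has \emph{uncertainty level $\theta$} if $W\ge(1-\theta)W^f$ almost surely. Every such market has uncertainty level $1$.

\medskip
In each model, $S^*$ denotes the largest expected welfare of an admissible dispatch. In all three, the mean of an admissible dispatch is feasible in \eqref{eq:nominal} for $w=W^f$. Therefore,
\begin{equation}\label{eq:jensen}
S^*\le U(W^f).
\end{equation}

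\section{Doubly Uniform Pricing Schemes}
\label{sec:main}

\begin{definition}[Doubly Uniform Prices]\label{def:du}
A doubly uniform pricing scheme is a deterministic vector $\pi\in\R^{\B}$. Every unit of energy delivered or consumed at bus $b$ is settled at $\pi_b$, and there are no other payments. The scheme \emph{supports} an admissible dispatch if:
\begin{enumerate}[label=(\roman*)]
\item every conventional and VRES generator has non-negative expected profit;
\item every load has non-negative expected surplus $(V_j-\pi_{b(j)})\E d_j$;
\item the administrator's profit $\Gamma=-\pi^\top x$ has non-negative expectation.
\end{enumerate}
We write $\SDU$ for the supremum of $\E S$ over all supported dispatches and all schemes. The \emph{worst-case share} of a class of markets is the infimum of $\SDU/S^*$ over its members with $S^*>0$.
\end{definition}

Call a participant \emph{active} if its expected quantity is positive. The quantity of an inactive participant is zero almost surely; in the chance-constrained models this follows from \eqref{eq:safe}. Conditions (i) and (ii) say that the price at a bus is at least the cost of every active supplier there, and at most the value of every active load there.

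Either kind of uniformity alone costs nothing in the recourse model. Settling each participant at its own bid is uncertainty uniform, and using the marginal prices of each scenario is locationally uniform. Both satisfy (i)--(iii) at an optimal dispatch. The following theorems describe what happens when the two are combined.

\begin{theorem}\label{thm:cc}
Among chance-constrained markets with uncertainty level $\theta$, the worst-case share is exactly $1-\theta$, both with local and with network-wide controls. It is approached by markets with independent errors and zero-cost VRES. With local controls, two buses suffice.
\end{theorem}

\begin{theorem}\label{thm:rec}
Consider recourse markets with uncertainty level $\theta$.
\begin{enumerate}[label=(\roman*)]
\item Among radial markets with zero-cost VRES, the worst-case share is exactly $1/(1+\theta)$. It is approached by markets with one bus.
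\item Among all markets, the worst-case share is exactly $1-\theta$. For any bounded distribution with mean $1$ and essential infimum $1-\theta$, it is approached by markets whose VRES have zero cost and independent availabilities with that distribution.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:lines}
Let $k\ge1$ and $n\ge3(k+1)$. The worst-case share $\rho(n,k)$ of all recourse markets with $n$ buses and $k$ limited lines satisfies
\[
\Big(\frac{k+1}{30\,n}\Big)^{k+1}\le\rho(n,k)\le\Big(\frac{2(k+1)}{n}\Big)^{k+1}.
\]
The upper bound holds already for independent, zero-cost VRES.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:cc} is proved in Sections~\ref{sec:firm} and~\ref{sec:meshed}. Part (i) of Theorem~\ref{thm:rec} is proved in Section~\ref{sec:radial}, and part (ii) in Sections~\ref{sec:firm} and~\ref{sec:meshed}. Theorem~\ref{thm:lines} is proved in Sections~\ref{sec:guarantee} and~\ref{sec:matching}. The meshed examples use the networks of Section~\ref{sec:bundles}.
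\end{proof}

\begin{remark}
The schemes that attain our guarantees satisfy (i)--(iii) of Definition~\ref{def:du} in every realization, while the examples defeat all schemes that satisfy them in expectation. The theorems therefore hold under either requirement.
\end{remark}

In all the examples below, VRES have zero cost and $\delta\in(0,1)$ is a small parameter.

\subsection{Pricing the Firm Supply}
\label{sec:firm}

Take an optimal dispatch of \eqref{eq:nominal} for $w=(1-\theta)W^f$, and use it in every realization. It is admissible in all three models (for local controls, set $\beta_b=1$), and its marginal prices support it. By \eqref{eq:scale} and \eqref{eq:jensen},
\begin{equation}\label{eq:firm}
\SDU\ge U\big((1-\theta)W^f\big)\ge(1-\theta)U(W^f)\ge(1-\theta)S^*.
\end{equation}

To see that \eqref{eq:firm} is tight for local controls, join two buses by an unlimited line. Bus 1 has a VRES with $W^f_1=1$ and $z\sigma_1=\theta$, and a generator with cost $1+\delta$ and capacity $2$. Bus 2 has only a load, with value $1$ and size $2$. By \eqref{eq:safe}, the dispatch $u=W_1$, $g=\theta-\Delta W_1$, $d=1+\theta$ is admissible, so $S^*\ge1-\delta\theta$.

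In any admissible dispatch, $d=g+u$ is constant. If the generator is active in a supported dispatch, then so is the load. Hence $\pi_1\ge1+\delta$, $\pi_2\le1$ and $\Gamma\le-\delta d<0$, a contradiction. Therefore $g=0$ and $u=d$ is constant, and the chance constraint $u\le W_1$ gives $d\le1-\theta$. The share is at most $(1-\theta)/(1-\delta\theta)$, which tends to $1-\theta$ as $\delta\to0$.

\subsection{Radial Networks}
\label{sec:radial}

Let the network be radial and the VRES costs be zero. The flow on a limited line is then the total injection on one side of it. Hence $\Lambda(\pi)$ is finite exactly when $\pi$ agrees at the two ends of every unlimited line, and in that case
\[
\Lambda(\pi)=\sum_{\ell=(a,b)\text{ limited}}\overline C_\ell\,|\pi_a-\pi_b|.
\]
Let $U_0$ be the value of \eqref{eq:nominal} without conventional generators, and let $w^0=(1-\theta)W^f$. We claim that
\begin{equation}\label{eq:subst}
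U(w)+U_0(w^0)\le U(w^0)+U_0(w)\qquad\text{for all }w\ge w^0.
\end{equation}
Let $\pi$ and $\pi'$ be minimizers of \eqref{eq:dual} for $U(w^0)$ and $U_0(w)$, respectively. Bound $U(w)$ by evaluating \eqref{eq:dual} at the coordinatewise minimum $\pi\wedge\pi'$, and bound $U_0(w^0)$ at the maximum $\pi\vee\pi'$. Now compare the sum of these bounds with the right-hand side of \eqref{eq:subst}. The load terms have the same sum. The generator terms do not increase, because $\pi\wedge\pi'\le\pi$. The network terms do not increase, because $|\pi_a-\pi_b|$ is submodular. Finally, $w_b\ge w^0_b$ gives
\[
w_b(\pi_b\wedge\pi_b')^++w^0_b(\pi_b\vee\pi_b')^+\le w^0_b\,\pi_b^++w_b(\pi_b')^+.
\]
This proves \eqref{eq:subst}.

We have two schemes at hand. The first is that of Section~\ref{sec:firm}, with welfare $A=U(w^0)$. The second sets $\pi=0$, idles the conventional generators, and dispatches the VRES optimally in each scenario. Its expected welfare is $B=\E U_0(W)$. Applying \eqref{eq:scale} and \eqref{eq:jensen} to $U_0$ gives $U_0(w^0)\ge(1-\theta)B$. Then \eqref{eq:subst} yields
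\[
S^*=\E U(W)\le A+B-U_0(w^0)\le A+\theta B\le(1+\theta)\SDU.
\]

For tightness, consider one bus with a generator of cost $1$ and capacity $\theta/\delta$. There is a high load with value $1+\delta$ and size $1-\theta+\theta/\delta$, and a low load with value $1-\delta$ and size $\theta/\delta^2$. The availability is $1-\theta+\theta/\delta^2$ with probability $\delta^2$, and $1-\theta$ otherwise, so $W^f=1$. Running the generator at capacity, serving the high load, and giving any remaining VRES output to the low load shows that
\[
S^*\ge(1+\delta)(1-\theta)+\theta+(1-\delta)\theta\ge1+\theta-\delta.
\]
No price allows both the generator and the low load to be active. If the generator is inactive, then $\E S\le1+\delta$. If the low load is inactive, then $S=(1+\delta)u+\delta g\le(1+\delta)u+\theta$. In that case $u$ is at most the size of the high load, so $\E u\le1-\theta+\delta\theta$. Either way $\E S\le1+O(\delta)$, and the share tends to $1/(1+\theta)$.

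\subsection{Networks that Enforce Fixed Proportions}
\label{sec:bundles}

We first allow the limited lines to have capacity zero, and then remove this convenience. Take $k+1$ \emph{hubs} $0,1,\dots,k$, and join hub $0$ to each other hub by a limited line of capacity zero. Assign to every other bus $b$ a nonzero \emph{bundle} $a^b\in\R^{k+1}_+$. Join $b$ to hub $i$ by an unlimited line of susceptance $a^b_i$ whenever $a_i^b>0$. The bundle of hub $i$ is the unit vector $\e_i$.

We measure quantities at bus $b$ in \emph{lots} of $\|a^b\|_1$ units of energy, and we quote bids and prices per lot. This change of units is common to all participants at a bus, so it does not affect Definition~\ref{def:du}.

\begin{lemma}\label{lem:bundle}
In this network, net injections $x$, measured in lots, satisfy \eqref{eq:network} if and only if $\sum_bx_ba^b=0$.
\end{lemma}

\begin{proof}
The limited lines carry no flow exactly when all hubs have the same voltage angle, which we may take to be zero. Power balance at a bus $b$ that is not a hub then holds exactly when its angle is $x_b$. In that case $b$ sends $x_ba^b_i$ to hub $i$, and power balance at hub $i$ reads $\sum_bx_ba^b_i=0$.
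\end{proof}

\begin{lemma}\label{lem:limit}
Fix a recourse market, or a chance-constrained market with network-wide controls. Let $S^*(c)$ and $\SDU(c)$ be its values when every limited line has capacity $c$. Then $S^*(c)\ge S^*(0)$ and $\limsup_{c\downarrow0}\SDU(c)\le\SDU(0)$.
\end{lemma}

\begin{proof}
The first claim is clear. For the second, let $P$ be the largest bid. No supplier is active at a bus with a negative price, so raising that price to $0$ preserves support. No load is active at a bus with a price above $P$, so lowering that price to $P$ preserves support. Thus we may assume that $\pi\in[0,P]^{\B}$.

Take nearly optimal supported dispatches along a sequence $c\downarrow0$ that attains the limit superior. They are bounded in $L^2$. Indeed, in the recourse model every quantity is at most the total load, and in the chance-constrained model \eqref{eq:safe} bounds each standard deviation by a multiple of a bounded mean. Pass to a subsequence along which the prices converge and the dispatches converge weakly. For each $c>0$, the admissible dispatches form a closed convex set, which is weakly closed. The limit is therefore admissible for every $c>0$, and hence for $c=0$. Expected welfare and expected profits are continuous functions of the prices and the expected quantities. So the limit is supported and has the limiting welfare.
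\end{proof}

By Lemma~\ref{lem:limit}, an upper bound on the share that is proved for capacity zero also holds for small positive capacities, up to an arbitrarily small error.

\subsection{Meshed Networks with a Given Uncertainty Level}
\label{sec:meshed}

We now show that \eqref{eq:firm} is tight for recourse and for network-wide controls. Let $k$ be large. Each hub $i=1,\dots,k$ has a VRES, and the availabilities $W_i$ are independent and identically distributed with mean $1$. For each $i=1,\dots,k$, a bus with bundle $\e_0+\e_i$ has a generator with cost $2\delta$ and a load with value $\delta$. A last bus, with bundle $\e_1+\dots+\e_k$, has a main load with value $k$ and consumption $y$. All generators and loads have size $M$, specified below. By Lemma~\ref{lem:bundle}, the network constraints and the welfare are
\begin{equation}\label{eq:pool}
u_i+g_i-d_i=y\quad(i=1,\dots,k),\qquad\sum_ig_i=\sum_id_i,\qquad S=ky-\delta\sum_ig_i.
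\end{equation}
Fix a supported dispatch, and let $\D$ be the set of indices $i$ whose generator is inactive. For $i\notin\D$, the price at the generator's bus is at least $2\delta$, so the load there is inactive. Hence
\begin{equation}\label{eq:D}
g_i=0\quad(i\in\D),\qquad\sum_ig_i=\sum_{i\in\D}d_i.
\end{equation}

\paragraph{Recourse.}
Let the $W_i$ have the distribution given in Theorem~\ref{thm:rec}(ii), and let $M$ be an upper bound on it. The dispatch
\[
u=W,\qquad y=\frac1k\sum_iW_i,\qquad g_i=(y-W_i)^+,\qquad d_i=(W_i-y)^+
\]
is admissible and has $g_i\le y$. Thus $S^*\ge(1-\delta)k$.

Say that VRES $i$ is \emph{low} if $W_i\le1-\theta+\delta$. This event has some probability $p>0$. In the supported dispatch, there are two cases.
\begin{itemize}
\item Suppose that $|\D|\ge\sqrt k$. By \eqref{eq:pool} and \eqref{eq:D}, $y\le W_i$ for all $i\in\D$. With probability at least $1-(1-p)^{\sqrt k}$, one of these VRES is low, and then $y\le1-\theta+\delta$.
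\item Suppose that $|\D|<\sqrt k$. Then $\sum_ig_i\le M\sqrt k$. With probability tending to one, at least $pk/2$ VRES are low, and each of them has $g_i\ge y-(1-\theta+\delta)$. On that event, $y\le1-\theta+\delta+2M/(p\sqrt k)$.
\end{itemize}
Since $y\le M$, both cases give $\E y\le1-\theta+\delta+o(1)$ as $k\to\infty$, uniformly over supported dispatches. Since $S\le ky$, letting $k\to\infty$ and then $\delta\to0$ completes the proof of Theorem~\ref{thm:rec}(ii).

\paragraph{Network-wide controls.}
Let $W_i=1+\sigma\xi_i$, where the $\xi_i$ are independent standard normal variables and $z\sigma=\theta$. Let $M=2$. Take $u$ and $y$ as above, with $g_i=(\theta+y-W_i)/2$ and $d_i=(\theta-y+W_i)/2$. Since $\sd(y-W_i)\le\sigma$, this dispatch is admissible by \eqref{eq:safe}. Thus again $S^*\ge(1-\delta)k$.

In the supported dispatch, $W_i-y=(W_i-u_i)-g_i+d_i$, and each of $W_i-u_i$, $g_i$ and $d_i$ satisfies \eqref{eq:safe}. The triangle inequality gives
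\begin{equation}\label{eq:triangle}
z\sd(W_i-y)\le\E(W_i-u_i)+\E g_i+\E d_i=1-\E y+2\E g_i.
\end{equation}
Write $y=\E y+c^\top\xi$, so that $\sd(W_i-y)=\|\sigma\e_i-c\|_2$. Let $A\subseteq\{1,\dots,k\}$ have $a\ge2$ elements and indicator vector $\mathbf 1_A$. The unit vectors $v_i=(\e_i-\mathbf 1_A/a)/\sqrt{1-1/a}$, $i\in A$, sum to zero. Therefore,
\[
\sum_{i\in A}\sd(W_i-y)\ge\sum_{i\in A}(\sigma\e_i-c)^\top v_i=a\sigma\sqrt{1-1/a}.
\]
Averaging \eqref{eq:triangle} over $A$ now gives
\[
\E y\le1-\theta\sqrt{1-1/a}+\frac2a\sum_{i\in A}\E g_i.
\]
If $|\D|\ge\sqrt k$, take $A=\D$, so that the last term vanishes. Otherwise take $A=\{1,\dots,k\}$, so that the last term is at most $2M/\sqrt k$ by \eqref{eq:D}. In both cases $\E y\le1-\theta+o(1)$. As $\E S\le k\E y$, this completes the proof of Theorem~\ref{thm:cc}.

\subsection{A Guarantee for $k$ Limited Lines}
\label{sec:guarantee}

To prove the lower bound in Theorem~\ref{thm:lines}, we split the optimal dispatch into elementary trades. We then find prices for each trade that work in all scenarios, and group together trades that use different buses.

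\paragraph{Elementary trades.}
Let $G_b$ and $D_b$ be the total conventional output and the total consumption at bus $b$, each allocated in merit order. Write the flows on the limited lines as $f^+-f^-$. The vector $v=(G,u,D,f^+,f^-)$ has $3n+2k$ non-negative coordinates and satisfies
\begin{equation}\label{eq:cone}
\sum_b(G_b+u_b-D_b)=0,\qquad H(G+u-D)=f^+-f^-.
\end{equation}
These conditions define a pointed polyhedral cone $\mathcal K$, and the matrix of \eqref{eq:cone} has rank $k+1$. All remaining constraints are upper bounds on single coordinates of $v$.

The welfare $S(v)$ is a sum of concave functions of single coordinates, each vanishing at zero. So, for non-negative vectors $v^r$ whose sum respects the generator and load sizes,
\begin{equation}\label{eq:subadd}
S\Big(\sum_rv^r\Big)\le\sum_rS(v^r).
\end{equation}
Say that a vector \emph{touches} bus $b$ if one of $G_b$, $u_b$, $D_b$ is positive. Equality holds in \eqref{eq:subadd} if no two of the vectors touch the same bus.

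Choose one nonzero vector $r$ on each extreme ray of $\mathcal K$, and call it a \emph{trade}. The support of a trade is a circuit, that is, a minimal dependent set of columns of \eqref{eq:cone}. Distinct trades have distinct supports, and a circuit has at most $k+2$ columns. Moreover, a given column lies in at most $\binom{3n+2k-1}{k+1}$ circuits. To see this, delete that column from the circuit and extend the rest to a basis. This basis omits the deleted column and, together with it, determines the circuit.

Each trade therefore shares a bus with fewer than
\[
N_0=3(k+2)\binom{3n+2k-1}{k+1}
\]
other trades. Greedy coloring partitions the trades into $N_0$ classes, in each of which no two trades touch the same bus.

\paragraph{Prices for one trade.}
A trade that touches no bus has no effect on welfare or payments, and we ignore it. Any other trade $r$ includes some consumption. So the values $\tau\ge0$ for which $\tau r$ respects the generator and load sizes form a compact interval. Let $\tau_r$ maximize the concave function $\tau\mapsto S(\tau r)$ on this interval. Note that $\tau_r$ does not depend on $W$. If $\tau_r=0$, the trade will not be used. Otherwise, the left derivative $s_r$ of this function at $\tau_r$ is non-negative.

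The columns of $G_b$ and $u_b$ are equal, so a trade cannot contain both. At each bus where $r$ has supply, set the price to the cost of the last unit supplied in $\tau_rr$. At each bus where $r$ has only consumption, set it to the value of the last unit consumed. Consider the dispatch $\tau r$ with $0\le\tau\le\tau_r$.

If no bus has both supply and consumption in $r$, then no participant loses, by the merit order, and the administrator earns $\tau s_r\ge0$. If some bus has both, then the two columns are opposite and make up the whole circuit. In that case the administrator earns zero, and $s_r\ge0$ says that the last load served values energy at least at the price. In both cases, the prices support $\tau r$.

\paragraph{Prices for a class.}
Write an optimal dispatch as $v(W)=\sum_rt_r(W)\,r$, with measurable coefficients $t_r\ge0$. For a class $\mathcal C$, use the prices of its trades, which concern disjoint sets of buses, and use the price zero elsewhere. Dispatch
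\[
v^{\mathcal C}(W)=\sum_{r\in\mathcal C}\min\{t_r(W),\tau_r\}\,r.
\]
This vector lies in $\mathcal K$ and is at most $v(W)$ in every coordinate, so it is admissible. It is supported in every scenario, and by the choice of $\tau_r$ its welfare is at least $\sum_{r\in\mathcal C}S(t_rr)$. Summing over the classes and using \eqref{eq:subadd} gives $\sum_{\mathcal C}\E S(v^{\mathcal C})\ge S^*$. Hence $\SDU\ge S^*/N_0$.

Finally, $3n+2k\le11n/3$ and $3(k+2)\le3^{k+1}$ in the range of Theorem~\ref{thm:lines}. The bound $\binom pq\le(ep/q)^q$ then gives $N_0\le\big(11en/(k+1)\big)^{k+1}$, and $11e<30$.

\subsection{A Matching Example for $k$ Limited Lines}
\label{sec:matching}

Let $m=\lfloor n/(k+1)\rfloor-1$, so that $m\ge2$ and $m\ge n/(2(k+1))$. We show that $\rho(n,k)\le1/N$, where $N=m^{k+1}$. The market has $N$ events that contribute equally to $S^*$, and each of them needs its own price at hub $0$. A lower price shuts out the generator that the event needs. A higher price puts the administrator in deficit.

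\paragraph{The market.}
Write each $s\in\{1,\dots,N\}$ as $s=\eta_sm+l_s$, with $0\le\eta_s<m^k$ and $1\le l_s\le m$. Let $\eta_s=\sum_{i=1}^kj_i(s)m^{i-1}$ be the expansion of $\eta_s$ in base $m$. Define
\[
R=\frac{2m}{\delta^2},\qquad a_l=m^kR^{m+1-l}\quad(l=1,\dots,m),\qquad h=\frac1{Na_1},
\]
and, for a large parameter $T$,
\[
r_s=a_{l_s}-\eta_s,\qquad c_s=1+sh,\qquad V_s=(c_s+\delta h)r_s,\qquad\mu_s=\delta hr_s,\qquad Y_s=\frac{T^{ks}}{\mu_s}.
\]
Note that $1<c_s\le2$, and that $a_l-\eta_s\ge a_l/2\ge1$ for all $l$ and $s$. Below, the constants in $O(\cdot)$ depend only on $k$, $m$ and $\delta$. We take $T$ large enough that $Y_1<\dots<Y_N$ and $\sum_sT^{-s}<1$. The participants are as follows.
\begin{itemize}
\item Hub $0$ has generators $s=1,\dots,N$, with cost $c_s$ and capacity $r_sY_s$.
\item For $l=1,\dots,m$, load bus $l$ has bundle $a_l\e_0+\e_1+\dots+\e_k$. Load $s$ is located at load bus $l_s$, and has value $V_s$ and size $Y_s$.
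\item For $i=1,\dots,k$ and $j=0,\dots,m-1$, VRES $(i,j)$ has its own bus, with bundle $\e_i+jm^{i-1}\e_0$. We say that it belongs to \emph{group} $i$. For each $s$ with $j_i(s)=j$, its availability is $Y_s$ with probability $T^{-s}$, in which case it has \emph{level} $s$. Otherwise its availability and its level are zero. The VRES are independent.
\end{itemize}
This uses $(k+1)(m+1)\le n$ buses. Any remaining buses are attached as empty leaves. With $y=\sum_td_t$, Lemma~\ref{lem:bundle} gives the constraints
\begin{equation}\label{eq:constraints}
\sum_ju_{ij}=y\quad(i=1,\dots,k),\qquad\sum_tg_t=\sum_ta_{l_t}d_t-\sum_{i,j}jm^{i-1}u_{ij}.
\end{equation}

Let $E_s$ be the event that the $k$ VRES $(i,j_i(s))$ have level $s$ and all the others have level zero. These events are disjoint, and $T^{-ks}(1-O(1/T))\le\P(E_s)\le T^{-ks}$. On $E_s$, the constraints \eqref{eq:constraints} reduce to
\begin{equation}\label{eq:onEs}
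y\le Y_s,\qquad\sum_tg_t=\sum_t(a_{l_t}-\eta_s)d_t.
\end{equation}
Using generator $s$ and load $s$ fully is feasible on $E_s$, and yields welfare $\mu_sY_s=T^{ks}$. Thus
\begin{equation}\label{eq:opt}
S^*\ge N-O(1/T).
\end{equation}

The parameters are chosen so that loads with a larger index are of little use on $E_s$. Namely, for $t>s$,
\begin{equation}\label{eq:later}
V_t-c_s(a_{l_t}-\eta_s)=(t-s+\delta)hr_t-c_s(\eta_t-\eta_s)\le\delta\mu_s.
\end{equation}
If $\eta_t>\eta_s$, the middle expression is at most $Nha_1-1=0$. If $\eta_t=\eta_s$, then $t-s+\delta\le m$ and $r_t\le a_{l_s}/R\le2r_s/R$. So the middle expression is at most $2mhr_s/R=\delta\mu_s$.

\paragraph{Supported dispatches.}
Fix a scheme and a dispatch that it supports. Let $\pi_0$ be the price at hub $0$, and let $s^*\in\{0,\dots,N\}$ be the number of generators with $c_t\le\pi_0$. Active loads pay at most their values, and active VRES receive a non-negative price. Hence $\Gamma\le\sum_tV_td_t-\pi_0\sum_tg_t$ almost surely, and
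\[
(1-\delta)S+\delta\Gamma\le\widehat S:=\sum_tV_td_t-\sum_t\big((1-\delta)c_t+\delta\pi_0\big)g_t.
\]
Revenue adequacy gives $(1-\delta)\E S\le\E\widehat S$. Also, $\widehat S\le y\max_tV_t$, because $\pi_0>0$ whenever a generator is active. We bound $\widehat S$ in three cases.

\emph{None of the events $E_s$ occurs.} If all VRES in some group have level zero, then $y=0$. Otherwise, take the largest level in each group, and let $s\ge1$ be the smallest of these $k$ numbers. By \eqref{eq:constraints}, $y\le mY_s=O(T^{ks})$. Every group has a VRES of level at least $s$. Since $E_s$ fails, either some VRES has level above $s$, or some group has a second VRES of nonzero level. By independence, this situation has probability $O(T^{-ks-1})$ for each $s$. The total contribution to $\E\widehat S$ is $O(1/T)$.

\emph{The event $E_s$ occurs, with $s>s^*$.} Only generators $t<s$ can be active. By \eqref{eq:onEs}, $y\le\sum_{t<s}r_tY_t$, and so $\widehat S\le O(T^{k(s-1)})$.

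\emph{The event $E_s$ occurs, with $s\le s^*$.} Let $\hat c=(1-\delta)c_s+\delta\pi_0\ge c_s$. The cost of $g_t$ in $\widehat S$ is at least $\hat c$ for $t\ge s$, and at least $\hat c-1$ for $t<s$. By \eqref{eq:onEs},
\[
\widehat S\le\sum_t\big[V_t-\hat c\,(a_{l_t}-\eta_s)\big]d_t+\sum_{t<s}g_t.
\]
The terms with $t<s$ add up to at most $O(T^{k(s-1)})$. For $t>s$, the bracket is at most $\delta\mu_s$ by \eqref{eq:later}. For $t=s$, it equals $\delta(c_s+h-\pi_0)r_s$. This is at most $\mu_s$, and it is at most zero if $s<s^*$, since then $\pi_0\ge c_{s+1}=c_s+h$. Using $y\le Y_s$, we obtain
\[
\widehat S\le O(T^{k(s-1)})+\begin{cases}T^{ks}&\text{if }s=s^*,\\ \delta T^{ks}&\text{if }s<s^*.\end{cases}
\]

Together, the three cases give $(1-\delta)\SDU\le1+N\delta+O(1/T)$. Divide by \eqref{eq:opt}, apply Lemma~\ref{lem:limit}, and let $T\to\infty$ and then $\delta\to0$. It follows that
\[
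\rho(n,k)\le\frac1N\le\Big(\frac{2(k+1)}n\Big)^{k+1},
\]
which completes the proof of Theorem~\ref{thm:lines}.

\begin{remark}\label{rem:ring}
For $k=1$, the example fits on a ring. Join the two hubs by the limited line and by a path of unlimited lines. Place the bus with bundle $(p,q)$ on the path, at a fraction $q/(p+q)$ of the path's reactance from hub $0$, with VRES $(1,0)$ at hub $1$ itself. When the hubs have equal angles, an injection at that bus reaches them in the proportions $p:q$, so Lemma~\ref{lem:bundle} still holds. Thus the worst-case share of recourse markets on $n$-bus rings with one limited line is $\Theta(n^{-2})$.
\end{remark}

\section{Case Study}
\label{sec:case}

The market of Section~\ref{sec:matching} has many participants, whose sizes span many orders of magnitude. The following recourse market shows that an exponential loss needs neither feature.

Take $2K$ hubs, with unit vectors $\e_i$ and $\e_i'$ for $i=1,\dots,K$. For each $i$ there are two VRES: $A_i$, at a bus with bundle $\e_i+2\e_i'$, and $B_i$, at the hub with bundle $\e_i$. The hub with bundle $\e_i'$ has a generator with cost $1$ and a load with value $1/2$. A main load, with consumption $y$, is at a bus with bundle $\sum_i(\e_i+\e_i')$. Its value is $2K$ per lot, that is, $1$ per unit of energy. Every generator and load has a size of one lot.

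Each VRES has one lot available with probability $1/2$, and nothing otherwise. Different pairs $(A_i,B_i)$ are independent. Let $q$ be the probability that at least one VRES of a pair is available. By Lemma~\ref{lem:bundle},
\[
u_i^A+u_i^B=y,\qquad g_i-d_i=u_i^B-u_i^A\qquad(i=1,\dots,K).
\]
When every pair has an available VRES, one can take $y=1$ at a cost of at most $K$. Thus $S^*\ge Kq^K$.

Under doubly uniform prices, for each $i$ the generator or the load is inactive. In the first case $y\le2u_i^A$, and in the second $y\le2u_i^B$. So $y=0$ unless $K$ VRES specified in advance, one from each pair, are all available. This gives $\E y\le2^{-K}$. Moreover, $d_i/2-g_i\le(d_i-g_i)/2\le y/2$, so $S\le\frac52Ky$. Therefore,
\[
\frac{\SDU}{S^*}\le\frac52\,(2q)^{-K}.
\]
If all VRES are independent, then $q=3/4$ and the bound is $\frac52(2/3)^K$. If exactly one VRES of each pair is available, then $q=1$: the main load can always be served, and yet the share is at most $\frac52\,2^{-K}$. For $K=20$, the network has $61$ buses and $39$ limited lines, and the two bounds are below $10^{-3}$ and $3\times10^{-6}$, respectively. By Lemma~\ref{lem:limit}, these two numerical bounds also hold for small positive line capacities.

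\section{Final Remarks}
\label{sec:final}

In this article, we have bounded the extent to which the prices of \citet{shi} can be made locationally uniform while remaining uncertainty uniform. In the frictionless version of their model, the worst-case loss is exactly the fraction $\theta$. For the forecast errors and the tolerance used in their case study ($\sigma_b=0.15\,W_b^f$ and $\epsilon=0.025$), this fraction is about $29\%$. That particular market loses nothing, because its loads value energy above every generation cost. To avoid the loss in general, a design has to give up some part of Definition~\ref{def:du}. It can use participant-specific prices, scenario-dependent prices, or payments for something other than energy.

Our bounds are worst-case bounds, and the meshed examples rely on lines of very small capacity. They do not estimate the loss in an actual system. Two questions remain open. The bounds in Theorem~\ref{thm:lines} have the same exponent but differ by a factor of $60^{k+1}$. Also, we have not determined the worst-case share when $n$, $k$ and an uncertainty level $\theta<1$ are all prescribed.

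\appendix
\section{Discussion of the Assumptions}
\label{sec:assumptions}

\paragraph{Redispatch frictions.}
The model of \citet{shi} has a day-ahead schedule, costs $C_i^u$ and $C_i^d$ for upward and downward reserve, reserve limits, and limits on the scheduled VRES output. By the absence of frictions we mean that $C_i^u=C_i^d=C_i$ and that these limits are too large to bind. The schedule then imposes no restriction, because each bus can cover its loads with scheduled VRES output and buy it back in real time. Their model reduces to our model with local controls, where $g_i$ is the scheduled output plus the net reserve, $u_b$ is the availability minus the spill, and $d_j$ is the load minus its curtailment. Their objective is $\sum_jV_jL_j-\E S$. Our two-bus example is thus an instance of their model, with one bus without VRES as allowed in their Appendix~A. Our guarantees are stated only for the frictionless case.

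\paragraph{One price for both stages.}
Suppose that the day-ahead price at a bus is $\lambda$ and that its real-time price is a constant $\nu$. A generator with schedule $p_i$ then receives $\nu g_i+(\lambda-\nu)p_i$. Definition~\ref{def:du} is the case $\lambda=\nu$, in which the schedule has no financial effect. This is the price consistency of \citet{zavala}, specialized to a constant real-time price. If $\lambda\ne\nu$, there is a riskless arbitrage between the stages, and the second term is a transfer that can be tailored to each generator through its schedule. Our bounds do not cover such schemes.

\paragraph{Surplus of the loads.}
Condition (ii) of Definition~\ref{def:du} is not among the properties proved by \citet{shi}. Some condition of this kind is needed for the question to have content. Without it, charging the largest supply cost at every bus would give cost recovery and a zero profit for the administrator under any dispatch. We do not require participants to prefer their dispatch to every other quantity at the posted price. Adding that requirement could only lower $\SDU$, so all our upper bounds on the share would remain valid.

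\end{document}
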